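# Distributed Log-Concave MLE Over Noisy Links: Noise Resilience and Posterior Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the distributed maximum likelihood estimator (D-MLE) of Schizas, Ribeiro and Giannakis on a connected network whose links add independent noise at every iteration. The likelihoods are log-concave, but they may be nonsmooth, may vanish outside private convex sets, and need not identify the parameter individually. For zero-mean noise with a density and finite variance, the local estimates stay bounded in probability if and only if the set of centralized ML estimates is nonempty and bounded. If, in addition, the noise is Gaussian or uniform and the joint likelihood is positive on an open set, the estimates converge in distribution. Up to a nonasymptotic error, all sensors then hold one common draw from the joint likelihood raised to the power $1/\tau$, where $\tau$ is the noise variance times a weighted mean of the penalty coefficients. This steady-state error is polynomial in the dimension, depends on the model only through two radii of one level set, and vanishes with the noise at fixed $\tau$. In linear models with log-concave observation noise, the long-run averages at $\tau=1$ therefore tend to Pitman's estimator as the link noise decreases. Its mean-square error is smaller than that of the centralized MLE unless the two estimators coincide.**

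***Index Terms*—Distributed estimation, log-concave sampling, method of multipliers, noisy links, wireless sensor networks (WSNs).**

## I. Introduction

Sensors in an *ad hoc* wireless sensor network (WSN) estimate a common parameter by repeatedly exchanging messages with their neighbors. Each exchange brings receiver or quantization noise, so an algorithm must be judged by its behavior when this noise never stops. Consensus averaging with fixed weights accumulates the noise into a random walk [26]. Decaying weights stop the walk but slow the iteration [13].

Schizas, Ribeiro and Giannakis [22] proposed a fixed-gain alternative based on the alternating-direction method of multipliers (ADMM). Over ideal links, their D-MLE algorithm computes the centralized maximum likelihood estimate (MLE) in log-concave models. Over noisy links, they proved a bounded error covariance for a linear version. For the nonlinear algorithm they asserted, by analogy with stochastic gradient methods, that the iterates stay near the MLE with high probability [22, Sec. III-B]. This leaves two questions. Is log-concavity really enough for resilience? And what does the fluctuating network compute?

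Later analyses of noisy ADMM cover averaging [10], errors whose cumulative size enters the bound [15], and operators that satisfy metric subregularity [4]. For errors that a node adds to its own iterate, [18] gives bounds for smooth strongly convex costs and states a boundedness result for convex ones. That error model differs from independent receiver noise on each link. General results on random nonexpansive iterations assume an invariant law [12] or a stability condition [5]. These works do not express the steady state of D-MLE in terms of the likelihood.

A separate literature designs samplers. Centralized Langevin methods handle constraints and nonsmooth terms [6], [8], [21], and there are primal-dual [7] and splitting [25] variants. The decentralized samplers of [11] and [24], the latter built on ADMM, inject noise deliberately and are analyzed for smooth strongly convex costs. The idea of letting channel noise drive a Langevin sampler appears in [17] and [3].

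Here we answer both questions for the unmodified recursions of [22]. For noise with a density and finite variance, resilience holds exactly when the centralized ML set is nonempty and bounded, even if no optimal multipliers exist. Our main result concerns Gaussian or uniform noise and a joint likelihood that is positive on an open set. It shows that the steady state is close to a tempered posterior whenever the link noise is small relative to the width of that posterior. The bound involves no smoothness, Lipschitz, curvature or heterogeneity constant of the local likelihoods. We know of no earlier guarantee of this generality for a decentralized sampler driven by link noise. It follows that suitably tuned D-MLE can be more accurate over weakly noisy links than over ideal ones.

Section II states the problem, and Section III characterizes resilience. Section IV identifies the steady state, and Section V draws the consequence for estimation. Section VI concludes. Proofs are in the Appendix.

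## II. Preliminaries and Problem Statement

Sensor $j\in\{1,\dots,J\}$ holds data $x_j$ with likelihood $p_j(x_j;s)$, where $s\in\mathbb R^p$. Put $f_j(s):=-\ln p_j(x_j;s)$ and

$$F:=\sum_{j=1}^J f_j,\qquad F_{\min}:=\inf F,\qquad \mathcal S:=\arg\min F. \tag{1}$$

The data are fixed until Section V, so probabilities refer to the link noise. We write $|\cdot|$ for the Euclidean norm and TV for total variation distance.

Some sensors also serve as bridges. Bridge $b$ communicates with the sensors in $\mathcal N_b$, and sensor $j$ with the bridges in $\mathcal B_j$. A *link* is a pair $(j,b)$ with $b\in\mathcal B_j$. Sensor $j$ has a penalty $c_j>0$, an estimate $s_j(k)$ and multipliers $v_j^b(k)$. It sends $y_{jb}(k):=s_j(k)+v_j^b(k-1)/c_j$ to bridge $b$. From an arbitrary deterministic initialization, noisy D-MLE [22, (12)–(14)] runs as

$$\bar s_b(k)=\frac{\sum_{j\in\mathcal N_b}c_j\,[y_{jb}(k)+\eta^{\uparrow}_{jb}(k)]}{\sum_{j\in\mathcal N_b}c_j} \tag{2}$$

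$$v_j^b(k)=v_j^b(k-1)+c_j\,[s_j(k)-\bar s_b(k)-\eta^{\downarrow}_{jb}(k)] \tag{3}$$

$$s_j(k+1)=\arg\min_s\Big\{f_j(s)+\sum_{b\in\mathcal B_j}\Big[v_j^b(k)^Ts+\frac{c_j}{2}\big|s-\bar s_b(k)-\eta^{\downarrow}_{jb}(k)\big|^2\Big]\Big\}. \tag{4}$$

We use one general noise model and two special cases of it.

**(n0)** All vectors $\eta^{\uparrow}_{jb}(k)$ and $\eta^{\downarrow}_{jb}(k)$ equal $\sigma>0$ times independent copies of a fixed random vector with a density, zero mean and identity covariance.

**(n1)** *Receiver noise:* (n0) holds with Gaussian vectors.

**(n2)** *Quantization noise:* (n0) holds with independent uniform entries.

The assumptions below are invoked as needed.

**(a1)** The bipartite graph of sensors, bridges and links is connected.

**(a2)** Each $f_j:\mathbb R^p\to(-\infty,\infty]$ is convex and lower semicontinuous, and $F\not\equiv\infty$.

**(a3)** The set $\mathcal S$ is nonempty and bounded.

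**(a4)** $F$ is finite on some nonempty open set.

*Remark 1:* The bridge sets of [22, Def. 1] satisfy (a1) on any connected network, and a unique MLE satisfies (a3). As in the cited recursions, every link is noisy, including the internal link of a bridge to itself. A bridge can generate that noise locally. Model (n2) is the additive quantization model of [22] and ignores overload.

## III. Noise Resilience of D-MLE

### A. A State-Space Form

Let $h:=1/\sum_jc_j|\mathcal B_j|$. On arrays $x=(x_{jb})$ with one vector of $\mathbb R^p$ per link, define

$$\langle x,x'\rangle:=h\sum_{(j,b)}c_j\,x_{jb}^Tx'_{jb},\qquad \|x\|^2:=\langle x,x\rangle. \tag{5}$$

We identify $a\in\mathbb R^p$ with the constant array, so that $\|a\|=|a|$.

Let $P$, $Q$ and $A$ be the orthogonal projections onto the arrays that depend only on $b$, only on $j$, and on neither. Thus $Ax=h\sum_{(j,b)}c_jx_{jb}$. Put $U:=2P-I$, which is an isometry. The estimates form an array $s(k)\in\operatorname{ran}Q$.

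Throughout, $K$ denotes a positive constant that depends only on the link graph and on the ratios $c_i/c_j$. It may change from line to line, but it never depends on $p$, $\sigma$, $k$ or the likelihoods. By (a1), $\operatorname{ran}P\cap\operatorname{ran}Q=\operatorname{ran}A$. The projections act separately on the $p$ coordinates, so

$$\max_j|x_j-Ax|\le K\|(I-P)x\|,\qquad x\in\operatorname{ran}Q. \tag{6}$$

For $x\in\operatorname{ran}Q$ let $f(x):=\sum_jf_j(x_j)$. Let $\operatorname{prox}(z)$ minimize $hf(x)+\frac12\|x-z\|^2$ over $\operatorname{ran}Q$. The maps $\operatorname{prox}$, $I-\operatorname{prox}$ and $2\operatorname{prox}-I$ are nonexpansive. The next lemma is a noisy form of the known equivalence between ADMM and Douglas–Rachford splitting [9].

*Lemma 1:* Assume (a1) and (a2), and let $\nu(k):=P\eta^{\uparrow}(k)+\eta^{\downarrow}(k)$. Write $y=y(k)$, $y^+=y(k+1)$, $\nu=\nu(k)$ and $s=s(k+1)$.

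(a) We have $s=\operatorname{prox}(Uy+2\nu)$. There are an array $g$ and subgradients $\gamma_j\in\partial f_j(s_j)$ such that

$$y^+=Py+\nu-g,\qquad s=Uy+2\nu-g \tag{7}$$

$$\langle g,x\rangle=h\sum_j\gamma_j^Tx_j,\qquad x\in\operatorname{ran}Q. \tag{8}$$

(b) Any arrays related by (7) satisfy $\Delta:=y^+-y=s-Py-\nu$ and, for all $a\in\mathbb R^p$,

$$\|y^+-a\|^2=\|y-a\|^2-\|\Delta\|^2-2\langle g,s-a\rangle+2\langle U(y-a),\nu\rangle+2\|\nu\|^2. \tag{9}$$

(c) Adding affine functions to the $f_j$, with slopes that sum to zero, is equivalent to translating the state $y$ by a fixed element of $\ker P$. The estimates are unchanged.

*Proof:* See Appendix A.

### B. Identifiability Is Necessary and Sufficient

Under (a3) alone the multipliers may diverge, and the state need not have an invariant law. Identity (9) controls time averages only. To control each individual iterate, we show that the law of the estimates changes slowly.

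Define $\beta(\ell):=\sup_{\|u\|\le\ell}\mathrm{TV}(\nu,\nu+u)$. Under (n0), $\beta(\ell)$ depends on $\ell$ and $\sigma$ only through $\ell/\sigma$. It tends to zero with this ratio, because translations are continuous in $L^1$.

*Lemma 2:* Assume (a1), (a2) and (n0), and take $\ell>0$ with $\beta(\ell)\le1/2$. Two runs started at $y(0)$ and $y'(0)$ satisfy

$$\mathrm{TV}\big(s(k+1),s'(k+1)\big)\le\beta(\ell)+\frac{2\|y(0)-y'(0)\|}{\ell\sqrt k},\qquad k\ge1. \tag{10}$$

They can also be coupled so that, almost surely, $\|s(k)-s'(k)\|\le2\ell$ for all large $k$.

*Proof:* See Appendix B.

The proof uses Mineka's coupling [16]. Using noise to merge two nonexpansive trajectories also underlies the mixing bounds in [1].

*Proposition 1:* Assume (a1), (a2) and (n0). For any penalties and any initialization, the sequence $\{s(k)\}$ is bounded in probability if and only if (a3) holds. In that case, for fixed penalties and every $\epsilon>0$,

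$$\lim_{\sigma\to0}\ \limsup_{k\to\infty}\ \Pr\Big\{\max_j\operatorname{dist}(s_j(k),\mathcal S)>\epsilon\Big\}=0. \tag{11}$$

*Proof:* See Appendix C.

This proves, under (n0), the resilience asserted in [22, Sec. III-B].

*Remark 2:* Resilience concerns the estimates and not the multipliers. The component of $y(k)$ in $\mathcal Z:=\ker P\cap\ker Q$ is a random walk that has no effect on $s(k)$. If the link graph has a cycle, then $\mathcal Z\ne\{0\}$ and the transmit power grows without bound. Keeping only a spanning tree of the links removes this component.

## IV. The Steady State of Noisy D-MLE

Define the temperature and the tempered posterior, under a flat prior, by

$$\tau:=\sigma^2\,\frac{\sum_jc_j^2|\mathcal B_j|}{\sum_jc_j|\mathcal B_j|},\qquad \pi_\tau(s)\propto\prod_{j=1}^Jp_j(x_j;s)^{1/\tau}. \tag{12}$$

Equal penalties $c_j=c$ give $\tau=c\sigma^2$. In general $A\nu(k)$ has covariance $2h\tau I$, and $\sigma^2/K\le h\tau\le\sigma^2$.

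Under (a2)–(a4), $\pi_\tau$ is a probability density, and the level set

$$\mathcal K:=\{s:F(s)\le F_{\min}+p\tau\} \tag{13}$$

is compact with nonempty interior. Choose concentric balls of radii $r$ and $R$, the first contained in $\mathcal K$ and the second containing it. These two numbers are all that our steady-state bounds use about the model.

### A. Convergence in Distribution

*Proposition 2:* Assume (a1)–(a4), and (n1) or (n2). The law of $s(k)$ converges in total variation to a limit that does not depend on the initialization. Under the limit, for every $\hat s\in\mathcal S$,

$$\big(E|s_j-\hat s|^3\big)^{1/3}\le KR\,(1+\sqrt p\,\sigma/r)^2. \tag{14}$$

Moreover, the averages $n^{-1}\sum_{k=1}^ns_j(k)$ converge almost surely, at all sensors, to one deterministic vector $\tilde s$. It satisfies

$$F(\tilde s)-F_{\min}\le2p\sigma^2\sum_jc_j|\mathcal B_j|. \tag{15}$$

*Proof:* See Appendix D.

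The loss in log-likelihood is thus at most proportional to the noise variance, with a factor that does not depend on the likelihoods.

### B. Common-Mode Noise and Jitter

To identify the limit, we subtract the response of a network that has the same link noise but no data.

*Lemma 3:* Assume (a1), (a2) and (n0). There are arrays $e(k)$, $\xi(k)$ and $\tilde g(k)$ such that, with $\tilde e(k):=e(k)+A\nu(k)$,

$$e(k+1)=P\tilde e(k)-\tilde g(k),\qquad s(k+1)-\xi(k)=U\tilde e(k)-\tilde g(k). \tag{16}$$

Here $Ae(k)=Ay(k)$ and $Q\tilde g(k)=Qg(k)$. The array $\xi(k)\in\operatorname{ran}Q$ is a linear function of the link noise that acts separately on the $p$ coordinates. Each of its scalar entries has variance at most $K\sigma^2$.

*Proof:* See Appendix E.

Equations (16) are (7) with $\nu=0$. Link noise therefore acts on an ideal network in two ways. It adds the common vector $A\nu(k)$ to the state, and it shifts the argument of each likelihood by a jitter $\xi_j(k)$. The first effect accumulates like Brownian motion, while the second does not accumulate.

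### C. D-MLE Samples the Posterior

*Proposition 3:* Assume (a1)–(a4), and (n1) or (n2). Put $\sigma_*:=\sigma$ under (n1), $\sigma_*:=(\sigma rR)^{1/3}$ under (n2), and

$$\rho:=\sigma_*\sqrt{p+\ln(1+R/\sigma)}.$$

Let $D_0$ be the distance from $y(0)$ to the fixed points of the noiseless recursion. For every $k\ge1$, $s(k+1)$ can be coupled with a vector $\theta$ of law exactly $\pi_\tau$ so that

$$\Pr\Big\{\max_j|s_j(k+1)-\theta|>K\rho\Big\}\le K\left(\frac{p\rho}{r}+\frac{(D_0+R)\sqrt p}{\sigma\sqrt k}\right)^{1/2}. \tag{17}$$

*Proof:* See Appendix F.

The proof combines Lemma 3 with the entropy and Wasserstein method that Durmus, Majewski and Miasojedow developed for centralized Langevin algorithms [8]. The additional difficulty is that the sensors evaluate their likelihoods at different points, and the joint likelihood may be zero at all of these points.

Suppose $\sigma\to0$ while the penalties are scaled together to keep $\tau$ fixed. Then $r$, $R$ and $K$ stay fixed and $\rho\to0$. Hence the steady state converges to consensus on a single draw from $\pi_\tau$.

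Under (n1), the right side of (17) is at most $\epsilon$ for $\sigma$ of order $\epsilon^2r/p^{3/2}$ and $k$ of order $p^4(D_0+R)^2/(r^2\epsilon^8)$, up to logarithmic and network factors. On a given analog link, $\sigma$ can be reduced by averaging repeated transmissions.

### D. Example 1—Scalar Gaussian Model

Some condition on $\sigma/r$ is unavoidable. Take one sensor, one bridge and $F(s)=acs^2/2$ with $a>0$, so that $a=2\sigma^2/r^2$. Then (7) reads

$$(1+a)s(k+1)=s(k)-\nu(k-1)+2\nu(k).$$

The steady-state variance is that of $\pi_\tau$ multiplied by $(2+10a)/[(1+a)(2+a)]$. This factor tends to one as $\sigma/r\to0$ and to zero as $\sigma/r\to\infty$.

### E. Example 2—Binary Observations

Suppose the sensors record only the signs of linear measurements in Gaussian noise, as in [22, Sec. III-D]. Each $f_j$ is finite and convex but need not be strongly convex. Thus (a2) and (a4) hold. When the bits determine a unique MLE, Propositions 1–3 apply. When no MLE exists, as with separable data, Proposition 1 shows that the estimates are not bounded in probability.

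## V. Noise-Aided Estimation

Consider the linear model $x_j=H_js+n_j$. The $n_j$ are independent and have log-concave densities, taken upper semicontinuous. The stacked matrix $H$ has full column rank.

An estimator is *equivariant* if $\hat s(x+Ha)=\hat s(x)+a$ for all $a$. Pitman's estimator $\hat s_P$ is the mean of $\pi_1$. The classical conditioning argument [19], [14, Ch. 3] shows that every equivariant estimator satisfies

$$E|\hat s-s|^2=E\big[\operatorname{tr}\operatorname{Cov}(\pi_1)\big]+E|\hat s-\hat s_P|^2. \tag{18}$$

Expectations in this section are over the data. By (18), $\hat s_P$ has the smallest mean-square error (MSE) among equivariant estimators. The following procedure approximates it without any local integration.

> **Algorithm 1: Noise-Aided D-MLE**
>
> Set $c_j=1/\sigma^2$ at every sensor, so that $\tau=1$.
>
> **for** $k=0,1,\dots$ **do**
>
> - Run (2)–(4).
> - Each sensor $j$ reports $(k+1)^{-1}\sum_{i=1}^{k+1}s_j(i)$.
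>
> **end for**

*Proposition 4:* Assume the linear model above, (a1), and (n1) or (n2). For almost every data set, the reports of Algorithm 1 converge almost surely to a common limit $\tilde s_\sigma$. As $\sigma\to0$, $\tilde s_\sigma\to\hat s_P$ almost surely and in mean square. Hence, for any equivariant choice $\hat s_{ML}$ of the centralized MLE,

$$\lim_{\sigma\to0}E|\tilde s_\sigma-s|^2=E|\hat s_{ML}-s|^2-E|\hat s_{ML}-\hat s_P|^2. \tag{19}$$

*Proof:* See Appendix G.

*Remark 3:* The gain need not disappear in large networks. Let $x_j=s+n_j$ be arrival times with unit exponential delays. Then $\hat s_{ML}=\min_jx_j$ has MSE $2/J^2$, while $\hat s_P=\min_jx_j-1/J$ has MSE $1/J^2$. For every $J$, the limit in (19) is half the MSE of the centralized MLE.

## VI. Concluding Remarks

For log-concave likelihoods and noise satisfying (n0), D-MLE is resilient exactly when the centralized ML set is nonempty and bounded. With Gaussian or uniform noise and a joint likelihood that is positive on an open set, its fluctuations also have a statistical meaning. When the noise is weak relative to the posterior width, they approximate a posterior whose temperature is set by the penalties.

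Several questions remain. We have not tracked how $K$ grows with the network, and we do not claim that the exponents in (17) are sharp. Proposition 4 lets the number of iterations grow before the noise decreases, so it gives no MSE guarantee at a fixed budget. Multimodal likelihoods are not covered, since the proofs rely on convexity.

## Appendix

### A. Proof of Lemma 1

Let $u$ have entries $v_j^b(k)/c_j$. By (2), the bridge values received by the sensors form the array $Py+\nu$. So (3) gives $u=y-Py-\nu$. Completing the square in (4) gives $s=\operatorname{prox}(z)$ with $z=Py+\nu-u=Uy+2\nu$.

Put $g:=z-s$. Then $y^+=s+u$ yields (7). The optimality condition of (4) is $\gamma_j:=c_j\sum_bg_{jb}\in\partial f_j(s_j)$, which gives (8).

The formula for $\Delta$ follows by subtraction. Put $q:=U(y-a)+2\nu$, so that $y^+-a=\frac12(y-a)+\frac12(q-2g)$. The parallelogram law gives

$$\|y^+-a\|^2=\tfrac12\|y-a\|^2+\tfrac12\|q-2g\|^2-\|\Delta\|^2.$$

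Since $q-g=s-a$, we have $\|q-2g\|^2=\|q\|^2-4\langle g,s-a\rangle$. Expanding $\|q\|^2$ proves (9).

For (c), let the slopes be $l_j$. The functional $x\mapsto h\sum_jl_j^Tx_j$ on $\operatorname{ran}Q$ vanishes on $\operatorname{ran}P\cap\operatorname{ran}Q$. It therefore equals $\langle\lambda,\cdot\rangle$ for some $\lambda\in\ker P$. The substitution $(y,g)\mapsto(y-\lambda,g+\lambda)$ preserves (7) and replaces $\gamma_j$ by $\gamma_j+l_j$ in (8). □

### B. Proof of Lemma 2

By (7), $y^+=\frac12y+\frac12(2\operatorname{prox}-I)(Uy+2\nu)$. The difference $d=y-y'$ of two runs therefore obeys

$$\|d^+\|\le\tfrac12\|d\|+\tfrac12\|Ud+2(\nu-\nu')\|. \tag{20}$$

While $\|d\|\ge2\ell$, put $u:=\ell Ud/\|d\|$. Let $\varphi$ be the density of $\nu$, and let $o:=\int\min\{\varphi(x),\varphi(x+u)\}\,dx\ge1/2$. Given $\nu=x$, set $\nu'=x\pm u$ with respective probabilities

$$\frac{\min\{\varphi(x),\varphi(x\pm u)\}}{4o\,\varphi(x)},$$

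and set $\nu'=x$ otherwise. Then $\nu'$ has density $\varphi$, and each shift has probability $1/4$.

By (20), $\|d(k)\|\le\|d(0)\|+\ell S_k$ during this phase. Here $S_k$ is a random walk with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. The phase ends no later than the first visit of $S_k$ to $-n$, where $n=\lfloor\|d(0)\|/\ell\rfloor$. By the reflection principle, it lasts beyond time $k$ with probability at most $\Pr\{-n<S_k\le n\}\le2n/\sqrt k$.

Afterwards take $\nu'=\nu$, which keeps $\|d\|<2\ell$ by (20). This proves the second claim, since $\operatorname{prox}$ is nonexpansive.

For (10), use a maximal coupling at time $k$. If $\|d(k)\|<2\ell$, we can arrange $\nu'=\nu+Ud(k)/2$ with probability at least $1-\beta(\ell)$. On that event $s(k+1)=s'(k+1)$. □

### C. Proof of Proposition 1

Let $f_j^\infty(d):=\lim_{t\to\infty}[f_j(s+td)-f_j(s)]/t$, for any $s$ with $f_j(s)<\infty$, be the recession function. Then $F^\infty=\sum_jf_j^\infty$, and (a3) holds if and only if $F^\infty(d)>0$ for all $d\ne0$ [20, Thms. 9.3 and 27.1].

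*Necessity:* Suppose $F^\infty(d)\le0$ with $d\neq0$. Since $\gamma_j^Td\le f_j^\infty(d)$, (8) gives $d^TAg\le0$. By (7),

$$d^TAs(k+1)\ge d^TAy(0)+\sum_{i=0}^kd^TA\nu(i)+d^TA\nu(k).$$

By the central limit theorem, the right side exceeds any fixed level with probability tending to $1/2$.

*Sufficiency:* Under (a3),

$$F_{\min}=\sup_{l_1+\dots+l_J=0}\ \sum_j\inf_s\,[f_j(s)+l_j^Ts].$$

Indeed, the conjugate $F^*$ is the closure of the infimal convolution of the $f_j^*$ [20, Thm. 16.4]. Condition (a3) puts $0$ in the interior of $\operatorname{dom}F^*$, where taking the closure changes nothing [20, Thms. 27.1 and 7.4].

Fix $\hat s\in\mathcal S$ and $\delta>0$. By Lemma 1(c), we may replace the $f_j$ by functions $f_j^\delta\ge0$ whose sum is $F-F_{\min}$ plus a constant in $[0,\delta]$. Let $y^\delta$ be the translated state. On $\operatorname{ran}Q$ define

$$\Psi_\delta(x):=\tfrac12\|(I-P)x\|^2+2h\sum_jf_j^\delta(x_j).$$

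A direction of recession of $\Psi_\delta$ must be a constant array $d$ with $F^\infty(d)\le0$, and is therefore zero. So $\Psi_\delta$ has compact level sets.

We have $\|\Delta\|^2\ge\frac12\|(I-P)s\|^2-\|\nu\|^2$ and $E\|\nu\|^2\le2p\sigma^2$. Summing (9) with $a=\hat s$ and using (8) gives

$$E\|y^\delta(n)-\hat s\|^2+\sum_{k=1}^nE\Psi_\delta(s(k))\le\|y^\delta(0)-\hat s\|^2+n(6p\sigma^2+2h\delta). \tag{21}$$

The displacement $y(n)-y(0)$ does not depend on $\delta$. Using (21) with $h\delta=p\sigma^2$, we obtain $E\|y(n)-y(0)\|\le C+3\sigma\sqrt{pn}$, where $C$ does not depend on $n$.

By the Markov property and (10), for $0<\alpha<1$ and $0\le n\le\alpha k$,

$$\mathrm{TV}\big(s(k+1),s(k+n+1)\big)\le\beta(\ell)+\frac{6\sigma\sqrt{p\alpha}}{\ell}+\frac{2C}{\ell\sqrt k}.$$

Average over these $n$ and apply Markov's inequality with (21). For every $\delta,T>0$, this gives

$$\limsup_k\Pr\{\Psi_\delta(s(k))>T\}\le\beta(\ell)+\frac{6\sigma\sqrt{p\alpha}}{\ell}+\frac{12p\sigma^2+4h\delta}{\alpha T}.$$

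Given $\epsilon'>0$, choose first $\ell/\sigma$ and then $\alpha$ small. We obtain $T_0$, independent of $\sigma$ and $\delta$, such that

$$\limsup_k\Pr\{\Psi_\delta(s(k))>T_0(\sigma^2+\delta)\}\le\epsilon'. \tag{22}$$

This proves boundedness in probability.

Now apply (22) twice, with a fixed $\delta$ and with $\sigma^2$ in place of $\delta$. With asymptotic probability at least $1-2\epsilon'$, $s(k)$ lies in the compact set

$$\{x:\ \Psi_\delta(x)\le T_0(\sigma^2+\delta),\ \ \|(I-P)x\|^2\le4T_0\sigma^2\}.$$

As $\sigma\downarrow0$, these sets decrease to a set of constant arrays on which $F-F_{\min}\le T_0\delta/(2h)$. For small $\delta$, that set lies within $\epsilon/2$ of $\mathcal S$. Since $\epsilon'$ is arbitrary, (11) follows. □

### D. Proof of Proposition 2

*Step 1: Normalization.* By (a4) and [20, Thm. 23.8], each $\hat s\in\mathcal S$ has subgradients $\gamma_j\in\partial f_j(\hat s)$ with zero sum. By Lemma 1(c), we may therefore assume $f_j\ge0=f_j(\hat s)$. Then $\operatorname{prox}(\hat s)=\hat s$, and $\hat s$ is a noiseless fixed point.

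Conversely, by (7) and (8), every noiseless fixed point has the form $\hat s+\lambda$ with $\hat s\in\mathcal S$ and $\lambda=-g\in\ker P$. So any chosen fixed point can be normalized in this way.

Move the center of the two balls to the origin. Put $B:=p\tau$ and $\sigma_p:=\sqrt p\,\sigma$, so that $\sigma_p^2/K\le hB\le\sigma_p^2$. Every $f_j$ is now at most $B$ on the ball of radius $r$.

Convexity along the segment from $\hat s$ to $a$ gives

$$|a-\hat s|\le\operatorname{diam}(\mathcal K)\max\{1,F(a)/B\},\qquad |a|\le R\,(3+2F(a)/B). \tag{23}$$

Next let $t>0$ and $\max_j|s_j-m|\le tr$. Then $m/(1+t)$ is a convex combination of $s_j$ and $(m-s_j)/t$, and the latter point is in the inner ball. Hence

$$(1+t)\,F\big(m/(1+t)\big)\le f(s)+tJB. \tag{24}$$

*Step 2: Drift.* Project (7) onto $\mathcal Z^\perp$. The projected state $y_\perp$ obeys the same recursion with the projected noise, and it produces the same estimates. In this step all arrays are the projected ones. Put $D:=\|y_\perp\|$.

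On $\mathcal Z^\perp$ we have $\|y\|\le K(\|Py\|+\|Qy\|)$. Also $Py=s-\Delta-\nu$ and $y=s-2\Delta-g$. By (8),

$$D\le K\Big(\|s\|+\|\Delta\|+\|\nu\|+h\sum_j|\gamma_j|\Big).$$

By (6), $\max_j|s_j-As|\le K(\|\Delta\|+\|\nu\|)$. Applying (24) with $m=As$, and then (23), yields

$$D\le KR\Big(1+\frac{f(s)}B+\frac{\|\Delta\|+\|\nu\|}r\Big)+Kh\sum_j|\gamma_j|.$$

Put $\delta:=\kappa\sigma_p^2/[R(1+\sigma_p/r)^2]$, where $\kappa\le1$ is a sufficiently small network constant. Then $\delta R\le\kappa\sigma_p^2$, $\delta R/r\le\kappa\sigma_p$ and $\delta\le\kappa r$. Consequently

$$\delta D\le\|\Delta\|^2+\|\nu\|^2+\sigma_p^2+2h\Big(f(s)+r\sum_j|\gamma_j|\Big).$$

The subgradient inequality on the inner ball gives $\gamma_j^Ts_j\ge f_j(s_j)+r|\gamma_j|-B$. Insert both bounds in (9) with $a=0$:

$$D_+^2\le D^2-\delta D+2\langle Uy,\nu\rangle+3\|\nu\|^2+K\sigma_p^2.$$

Square and take expectations, using $\delta\le\sigma_p$ and $E\|\nu\|^4\le K\sigma_p^4$. With Young's inequality,

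$$ED_+^4\le ED^4-2\delta ED^3+K(\sigma_p^2ED^2+\sigma_p^4)\le ED^4-\delta ED^3+K\sigma_p^6/\delta^2.$$

Summing over time gives

$$\limsup_n\frac1n\sum_{k<n}ED(k)^3\le KR^3(1+\sigma_p/r)^6. \tag{25}$$

Since $\operatorname{prox}$ and $I-\operatorname{prox}$ are nonexpansive, we also have

$$\max\{\|s-\hat s\|,\|Qg\|\}\le D+2\|\nu\|+R. \tag{26}$$

*Step 3: Limits.* The chain $y_\perp$ is Feller. By (25), its averaged laws have a weak limit point. This limit is invariant and obeys the same third-moment bound. Lemma 2, with $k\to\infty$ and then $\ell\to0$, proves convergence in total variation to the corresponding law of the estimates. Bound (14) follows from (26).

In stationarity $E\Delta=0$, so $Es=PEy$ is a constant array $\tilde s$. Identity (9) with $a=\hat s$ gives $hEf(s)\le E\|\nu\|^2\le2p\sigma^2$. Jensen's inequality then yields (15).

Finally, choose an ergodic component of the invariant law with finite third moment. By Lemma 2, it induces the same law of the estimates. Birkhoff's theorem shows that its time averages converge to $\tilde s$. The second claim of Lemma 2, with $\ell\to0$, extends this to every initialization. □

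### E. Proof of Lemma 3

Let $(y^\circ,s^\circ,g^\circ)$ solve (7) with the same noise, with all $f_j=0$, and with $y^\circ(0)=0$. Then $Qg^\circ=0$, so $Ay^\circ(k+1)=Ay^\circ(k)+A\nu(k)$. Define

$$e:=y-y^\circ+Ay^\circ,\qquad\tilde g:=g-g^\circ,\qquad\xi(k):=s^\circ(k+1)-Ay^\circ(k+1).$$

Subtracting the two copies of (7) gives (16).

The free recursion is $y^\circ(k+1)=\frac12(I+O)y^\circ(k)+(2Q-I)\nu(k)$, where $O:=(2Q-I)U$ is orthogonal. The fixed space of $O$ is $\{y:Py=Qy\}=\operatorname{ran}A\oplus\mathcal Z$. On its orthogonal complement, $\frac12(I+O)$ has norm less than one. Hence the component $y^\bullet$ of $y^\circ$ in that complement has entries of variance at most $K\sigma^2$ at all times. The claim follows from

$$\xi(k)=Q\big(Uy^\bullet(k)+2\nu(k)\big)-A\nu(k).\qquad\square$$

### F. Proof of Proposition 3

We use the normalization of Appendix D, based on the fixed point nearest to $y(0)$. Let $W$ be the quadratic Wasserstein distance, and let $\mathcal H(\mu):=\int\mu\ln\mu$. A random vector used as an argument stands for its law.

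We need the evolution inequality for the heat flow [2, Ch. 11], [8]. If $\mu$ and $\mu'$ have finite second moments, $\mathcal H(\mu')<\infty$, and $\mu_v:=\mu*\mathcal N(0,2vI)$, then

$$W^2(\mu_v,\mu')\le W^2(\mu,\mu')-2v\,[\mathcal H(\mu_v)-\mathcal H(\mu')]. \tag{27}$$

For a sufficiently large network constant $K_0$, put

$$L:=\ln(1+R/\sigma),\quad\rho_0:=K_0\rho,\quad t:=\rho_0/r,\quad\varepsilon:=(J+2)pt,\quad Z:=\int e^{-F/\tau}.$$

We may assume $\varepsilon\le1$, since (17) is trivial otherwise. Then $t\le1/3$, $\sigma\le\sigma_*$ and $\sqrt p\,\sigma_*\le r$. In particular, the right side of (25) is at most $KR^3$.

For $\theta\sim\pi_\tau$, the bound $F((a+\hat s)/2)\le F(a)/2$ gives $Ee^{F(\theta)/(2\tau)}\le2^p$. Hence $Ee^{F(\theta)/(2B)}\le2$, and $E|\theta|^2\le KR^2$ by (23). Let $\pi'$ be the law of $(1-t)\theta$. Then

$$\mathcal H(\pi')+EF(\theta)/\tau=-\ln Z-p\ln(1-t)\le-\ln Z+2pt. \tag{28}$$

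*Step 1: Smoothing.* Take $G\sim\mathcal N(0,\sigma_*^2I)$ independent of the link noise. Replace $e(k)$ by $e(k)+G$ and $\xi(k)$ by $\xi(k)-G$. This preserves (16). Put $m_k:=Ae(k)=Ay(k)+G$ and $\zeta_k:=\max_j|\xi_j(k)|$.

Centered Gaussian and uniform variables satisfy $Ee^{\lambda X}\le e^{\lambda^2EX^2/2}$, and so do independent sums of them. Any such sum therefore has $Ee^{X^2/(4EX^2)}\le\sqrt2$. By Lemma 3, $Ee^{|\xi_j|^2/(K\sigma_*^2)}\le2^{p/2}$. For large $K_0$, this gives $\Pr\{\zeta_k>\rho_0\}\le e^{-8L}$ and $E\zeta_k^4\le Kp^2\sigma_*^4$. With $\chi_k:=\zeta_k\mathbf 1\{\zeta_k>\rho_0\}$, the Cauchy–Schwarz inequality yields

$$(E\chi_k^2)^{1/2}\le K\sqrt p\,\sigma_*\sigma^2/R^2\le K\varepsilon\sigma^2/R. \tag{29}$$

Couple $G+A\nu(k)$ optimally with a Gaussian vector $G_k$ of the same mean and covariance, independently of $y(k)$. Put $\hat m_k:=Ay(k)+G_k$ and $\vartheta_k:=\hat m_k-A\tilde e(k)$. The law of $\hat m_k$ is that of $m_k$ convolved with $\mathcal N(0,2h\tau I)$. We claim that

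$$(E|\vartheta_k|^2)^{1/2}\le K\varepsilon\sigma^2/R. \tag{30}$$

Under (n1), $\vartheta_k=0$. Under (n2), let $X$ be one coordinate of $A\nu(k)$ scaled to unit variance, and let $u:=2h\tau/(\sigma_*^2+2h\tau)\le2/3$. Expand in the orthonormal Hermite polynomials $\mathsf h_n$. The $\chi^2$-divergence of one coordinate of $G+A\nu(k)$ from the matching Gaussian is

$$\sum_{n\ge1}u^n\,\big(E\,\mathsf h_n(X)\big)^2.$$

The first two terms vanish. Cramér's inequality $|\mathsf h_n(x)|\le1.09\,e^{x^2/4}$ bounds the rest by $Ku^3$. Talagrand's inequality [23] states that $W^2(\mu,\mathcal N(0,v))\le2v\,\mathrm{KL}(\mu\,\|\,\mathcal N(0,v))$, and KL is at most the $\chi^2$-divergence. Summing over the independent coordinates gives $E|\vartheta_k|^2\le Kp\sigma^6/\sigma_*^4$. Since $\sigma_*^3=\sigma rR$, this proves (30).

*Step 2: Upper bound on the free energy.* Define

$$\Phi_k:=W^2(m_k,\pi')+E\|e(k)-m_k\|^2,\qquad\tilde\Delta_k:=e(k+1)-\tilde e(k).$$

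Choose $\theta\sim\pi_\tau$ so that $a:=(1-t)\theta$ is optimally coupled with $\hat m_k$. Write $s=s(k+1)$. Applying (9) pathwise to (16), with zero noise, gives

$$\|e(k+1)-a\|^2=\|\tilde e(k)-a\|^2-\|\tilde\Delta_k\|^2-2h\sum_j\gamma_j^T(s_j-\xi_j-a). \tag{31}$$

Let $\xi'_j:=\xi_j\mathbf 1\{\zeta_k\le\rho_0\}$. Since $|\xi_j'|/t\le r$, convexity gives $f_j(a+\xi_j')\le f_j(\theta)+tB$. Therefore

$$h\sum_j\gamma_j^T(s_j-\xi_j-a)\ge h\,[f(s)-F(\theta)-tJB]-\|Qg\|\chi_k.$$

Moreover $E\|e(k+1)-a\|^2\ge\Phi_{k+1}$, and

$$\|\tilde e(k)-a\|^2=|\hat m_k-\vartheta_k-a|^2+\|e(k)-m_k\|^2.$$

Take expectations in (31), apply (27) with $v=h\tau$, and use (28). We obtain

$$\mathcal H(\hat m_k)+E\Big[\frac{f(s)}\tau+\frac{\|\tilde\Delta_k\|^2}{2h\tau}\Big]+\ln Z\le\frac{\Phi_k-\Phi_{k+1}}{2h\tau}+\varepsilon+\mathcal E_k, \tag{32}$$

where

$$\mathcal E_k:=K\sigma^{-2}\,E\big[\|Qg\|\chi_k+\chi_k^2+|\vartheta_k|\,|\hat m_k-a|+|\vartheta_k|^2\big].$$

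By (25) and (26), the long-run averages of $E\|Qg\|^2$ and $E|\hat m_k-a|^2$ are at most $KR^2$. So (29), (30) and the Cauchy–Schwarz inequality give

$$\limsup_n\frac1n\sum_{k<n}\mathcal E_k\le K\varepsilon. \tag{33}$$

*Step 3: Lower bound on the free energy.* By Lemma 1(b), $\tilde\Delta_k=s-\xi-P\tilde e$. Applying $I-P$ and $A$ to this identity, and using (6), gives

$$d_k:=\max_j|s_j-\hat m_k|\le\zeta_k+|\vartheta_k|+K\|\tilde\Delta_k\|.$$

Let $N_k:=\lfloor(d_k-\rho_0)_+/\rho_0\rfloor$ and $\Lambda:=L+2$. Then $d_k\le(N_k+2)\rho_0$, and

$$\rho_0^2N_k\le3\big(\chi_k^2+|\vartheta_k|^2+K\|\tilde\Delta_k\|^2\big).$$

For large $K_0$, it follows that

$$E\|\tilde\Delta_k\|^2/(2h\tau)\ge2\Lambda EN_k-\mathcal E_k. \tag{34}$$

With $t_i:=(i+2)t$, define

$$q(m):=\sum_{i\ge0}\exp\Big\{-\frac1\tau F\Big(\frac m{1+t_i}\Big)+t_iJp-\Lambda i\Big\}.$$

By (24), the term $i=N_k$ alone shows that

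$$f(s)/\tau+\Lambda N_k\ge-\ln q(\hat m_k). \tag{35}$$

Since $e^{\varepsilon-\Lambda}\le\sigma/(eR)\le\varepsilon/2$, a change of variables gives

$$\int q\le Z\sum_{i\ge0}e^{(i+2)\varepsilon-\Lambda i}\le Ze^{3\varepsilon}.$$

Convexity gives $F(m/(1+t_0))\le F(m)+t_0B$, so $q\ge e^{-F/\tau}$. The density $\tilde\pi:=q/\int q$ thus satisfies $\tilde\pi\ge e^{-3\varepsilon}\pi_\tau$. In particular, $\mathrm{TV}(\tilde\pi,\pi_\tau)\le3\varepsilon$.

Combining (32), (34) and (35), we get

$$\mathrm{KL}(\hat m_k\,\|\,\tilde\pi)+\Lambda EN_k\le\frac{\Phi_k-\Phi_{k+1}}{2h\tau}+4\varepsilon+2\mathcal E_k. \tag{36}$$

*Step 4: Conclusion.* Let $\iota$ be uniform on $\{0,\dots,n-1\}$ and independent of everything else. Average (36) and use (33). For large $n$, convexity of KL and Pinsker's inequality give $\mathrm{TV}(\hat m_\iota,\pi_\tau)\le K\sqrt\varepsilon$. Also $\Pr\{d_\iota\ge2\rho_0\}\le EN_\iota\le K\varepsilon$.

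Hence $s(\iota+1)$ can be coupled with some $\theta\sim\pi_\tau$ so that all sensors are within $2\rho_0$ of $\theta$, except with probability $K\sqrt\varepsilon$. By Proposition 2, the law of $s(\iota+1)$ tends to the steady-state law in total variation. The same conclusion therefore holds in the steady state.

Under (n1) and (n2), a direct computation with the downlink noise gives $\beta(\ell)\le K\sqrt p\,\ell/\sigma$. By (25), the mean distance from $y(0)$ to a state drawn from the invariant law of Appendix D is at most $D_0+KR$. Optimizing $\ell$ in (10), the total variation distance from $s(k+1)$ to the steady state is at most

$$K\left(\frac{(D_0+R)\sqrt p}{\sigma\sqrt k}\right)^{1/2}.$$

If the optimal $\ell$ has $\beta(\ell)>1/2$, this bound holds trivially. Joining the two couplings proves (17). □

### G. Proof of Proposition 4

Log-concave densities are bounded and decay exponentially. Since $H$ is injective, (a2) and (a3) hold almost surely. Each $n_j$ almost surely lies in the interior of its support, so $F$ is finite near the true parameter. Thus (a4) holds too, and Proposition 2 provides $\tilde s_\sigma$.

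Fix the data. As $\tau=1$, the quantities $r$, $R$ and $K$ do not depend on $\sigma$. By Proposition 3, the steady-state law of $s_j$ converges weakly to $\pi_1$ as $\sigma\to0$. Its third moments stay bounded by (14). Hence $\tilde s_\sigma\to\hat s_P$.

Let $\mathsf d:=\operatorname{diam}\mathcal K$. By (15), $F(\tilde s_\sigma)-F_{\min}\le Kp$. So (23) gives $|\tilde s_\sigma-\hat s_{ML}|\le K\mathsf d$ for every $\sigma$, and therefore $|\tilde s_\sigma-\hat s_P|\le K\mathsf d$. It remains to show that $E\mathsf d^2<\infty$.

Normalize $F_{\min}=0$. The set $\{F\le(i+1)p\}$ lies in a dilate of $\mathcal K$ by the factor $i+1$. Hence

$$Z\le\operatorname{vol}(\mathcal K)\sum_{i\ge0}e^{-ip}(i+1)^p.$$

Take $a,a'\in\mathcal K$ with $|a-a'|=\mathsf d$. The subsets $a+(\mathcal K-a)/4$ and $a'+(\mathcal K-a')/4$ of $\mathcal K$ are at least $\mathsf d/2$ apart. By the bound on $Z$, each has $\pi_1$-probability at least a positive constant that depends only on $p$. Thus $\mathsf d^2\le C_p\operatorname{tr}\operatorname{Cov}(\pi_1)$, where $C_p$ depends only on $p$.

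The right side has finite expectation, by (18) applied to the least-squares estimator. Dominated convergence now gives convergence in mean square, and (19) follows from (18). □
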